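# On the Trade-off Between Refusals and Payments in Sequential Incentive Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal that pays an agent of unknown type to move through a Markov decision process can avoid overpaying by starting with low offers. Every refused offer, however, delays the agent. We determine how much the principal must overpay when the agent has one of $k$ types and at most $T$ offers may be refused. With deterministic transitions, the worst-case factor is $(1-o(1))k^{1/(T+1)}$, uniformly in $T$. The upper bound comes from a rule that never pays more than the $\ell_{T+1}$ norm of the types' true costs. With stochastic transitions and fixed $T$, the factor has exact order $\big(k(\ln k/\ln\ln k)^T\big)^{1/(T+1)}$. The logarithmic term disappears if the principal may draw its incentive sequence at random. With either kind of transitions, on the order of $\ln k$ refusals are necessary and sufficient to bring the factor below a fixed $1+\epsilon$.

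## I. Introduction

Suppose that a retailer (principal) wants a customer (agent) to buy several products in turn and does not know which discounts the customer requires. The retailer can offer, for each product, a discount that every kind of customer accepts. This takes no extra time but may be expensive. It can also raise each discount gradually until the customer accepts. This wastes no money, but few customers sit through a long series of inadequate offers. We ask how much a principal saves with each refusal that it is prepared to risk.

We work in the model of Savas, Gupta, and Topcu [1]. A myopic agent moves in a Markov decision process (MDP), and its reward function is one of $k$ known candidates. In the *behavior modification problem* (BMP), the principal leads the agent to a target set at minimum worst-case cost. In the non-adaptive variant (N-BMP), the incentives must be stationary. The authors of [1] prove that both problems are hard. They also give a conservative feasible solution, and a lower bound obtained by revealing the type, which is tight when one type dominates the others. They do not bound the gap between these quantities, and their objective ignores how long the agent stays put.

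In both applications in [1], discount planning and ridesharing, an agent that is offered too little remains where it is. We make four contributions for such agents. First, for deterministic transitions, we give an incentive sequence that is stationary apart from $T$ revisions and whose cost is bounded by an $\ell_{T+1}$ norm. We show that the resulting factor $k^{1/(T+1)}$ is optimal, including its leading constant. Second, in the same setting, we remove the dependence on $k$ when the rewards are built from few features. Third, for stochastic transitions, we find the exact order of the factor for every fixed $T$. It is larger than in the deterministic case for every $T\ge1$. Finally, we show that either logarithmically many refusals or one initial lottery removes this excess.

**Related Work:** The case of a known type is solved in [2]. Reddi and Brunskill [3] give Bayesian planning algorithms for repeated offers to a myopic agent. Cheung, Simchi-Levi, and Wang [4] bound the regret of pricing one product with few price changes and finitely many demand hypotheses. We know of no earlier bound on the trade-off studied here.

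The closest results come from online learning. Sayedi, Zadimoghaddam, and Blum [5] show that $k$ hypotheses can be learned with $T$ mistakes and $(T+1)k^{1/(T+1)}$ abstentions; see also [6]. The exponent $1/(T+1)$, and the idea of taking a risk only when failure leaves few hypotheses, appear there. That learner sees the label after every round, whereas our principal learns nothing from an offer that all types accept. Such one-sided feedback is known as apple tasting [7]. Chase and Mehalel [8] handle it with exponential weights and separate deterministic from randomized learners. These works count binary events along one sequence. Our payments are real numbers, are compared with the true costs multiplicatively, and are averaged over branches that cannot share information.

We also use exponential potentials in the manner of Raghavan [9], a minimization with the form of Krokhmal's higher-moment risk measure [10], and standard covering designs [11].

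## II. Preliminaries

**Notation:** We write $x^+:=\max\{x,0\}$ and compare vectors coordinatewise. For weights $w_\theta$ and a set $E$ of types, $w(E):=\sum_{\theta\in E}w_\theta$.

### A. Markov decision processes

An MDP $\mathcal M=(S,s_1,\mathcal A,\mathcal P)$ has finite state and action sets, an initial state $s_1$, and transition probabilities $\mathcal P_{s,a,s'}$. It is *deterministic* if these probabilities lie in $\{0,1\}$. We fix a set $B$ of absorbing target states. Let $S_r$ be the set of states outside $B$ from which $B$ can be reached. We assume that $s_1\in S_r$.

### B. Incentive sequences

Each type $\theta$ in a finite set $\Theta$ has a reward function $\mathcal R_\theta$. An *incentive sequence* $\gamma$ specifies an offer $\delta(a)\ge0$ for each available action, as a deterministic function of the observed states and actions. It is *stationary* if the offers depend only on the current state. In state $s$, an agent of type $\theta$ takes an action $a$ that maximizes $\mathcal R_\theta(s,a)+\delta(a)$ and is paid $\delta(a)$.

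As in [1], ties are resolved against the principal. Thus $\gamma$ is *feasible* if every type reaches $B$ with the maximum possible probability however it breaks ties. We write $f(\gamma,\theta)$ for the supremum, over tie-breaking rules, of the expected total payment to $\theta$.

## III. Problem Statement

We make the following assumption throughout.

**Assumption:** Every $s\in S_r$ has an action $a_0$ with $\mathcal P_{s,a_0,s}=1$ such that
$$c_\theta(s,a):=\mathcal R_\theta(s,a_0)-\mathcal R_\theta(s,a)>0$$
for all types $\theta$ and all available actions $a\ne a_0$.

A *refusal* is a stage at which the agent takes $a_0$ in $S_r$. An incentive sequence is *$T$-limited* if no type, under any tie-breaking rule, refuses more than $T$ times along any path. Let
$$V_T:=\inf\Big\{\max_\theta f(\gamma,\theta):\gamma\text{ is feasible and }T\text{-limited}\Big\}.$$

A *route* is a stationary policy $\pi$ that avoids $a_0$ in $S_r$, leaves $S_r$ almost surely, and reaches $B$ with maximum probability. Routes exist: take a stationary policy that maximizes the reachability probability from every state [12, Lemma 10.102]. The *true cost* $J_\theta(\pi)$ is the expected sum of $c_\theta(s,\pi(s))$ until $S_r$ is left. Define
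$$L:=\max_\theta\min_\pi J_\theta(\pi),\qquad W:=\min_\pi\max_\theta J_\theta(\pi).$$
Here $L$ is the lower bound of [1] on the value of the BMP. The quantity $W$ is the cost of fixing a route and reimbursing the agent exactly. We have $V_{k-1}\le W$, because the principal can always offer slightly more than the smallest cost of a type not yet excluded.

**Problem 1.** Determine $\rho(k,T)$, the supremum of $V_T/W$ over instances with at most $k$ types. Determine also $\rho_{\det}(k,T)$, the same supremum over deterministic MDPs.

**Remark 1.** Call an instance a *chain* if each state in $S_r$ has one action besides $a_0$. On a chain, $V_0$ is the value of the N-BMP, and $V_{k-1}=W=L$ is the value of the BMP. All our lower bounds hold on chains. They therefore also measure the loss against a principal that knows the type, and against one with unlimited time.

**Remark 2.** For general instances, $W$ cannot be replaced by $L$ or by the value of the BMP. Let each of the actions $a_1,\dots,a_k$ cost $i$ for type $i$ in $s_1$. Let $a_j$ lead to a state from which the move to $B$ costs $1$ for type $j$ and a large $M$ for the other types. Offering slightly more than $i$ for $a_i$, for $i=1,2,\dots$ in turn, shows that $V_{k-1}\le k+1$. However, if all types break ties alike, those that accept the same offer in $s_1$ take the same action. Paying less than $M$ thus requires $k$ different acceptance times, so $V_{k-2}\ge M$.

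## IV. Summary of the Results

Table I lists the bounds. Throughout, $h:=\ln k/\ln\ln k$.

**Table I. Worst-case ratio of payments to $W$ with at most $T$ refusals.**

| Setting | Upper bound | Lower bound |
|---|---|---|
| Deterministic MDP | $k^{1/(T+1)}$ | $(1-o(1))k^{1/(T+1)}$ |
| Deterministic MDP, $d$ features | $e\big(1+\frac{d-1}{T+1}\big)$ | $\max\{1,\frac d{T+1}\}$ |
| Any MDP, fixed $T$ | $12(kh^T)^{1/(T+1)}$ | $\Omega_T\big((kh^T)^{1/(T+1)}\big)$ |
| Any MDP, any $T$ | $2k^{2/(T+1)}-1$ | $(1-o(1))k^{1/(T+1)}$ |
| Any MDP, initial lottery | $2(2k)^{1/(T+1)}$ | — |

For example, with $100$ types and deterministic transitions, a principal that risks no refusal may pay nearly $100W$. One refusal reduces the bound to $10W$, and six reduce it below $2W$, whatever the size of the MDP.

## V. A Pricing Game on a Tree

We first remove probabilities and ties from the problem.

**Definition 1.** A *pricing game* consists of a finite rooted tree and costs $c_\theta(v)\ge0$ for all types $\theta$ and nodes $v$. Play descends from the root to a leaf, and each node is revealed when its parent is finished. At node $v$, the principal names nonnegative prices until one is accepted. Type $\theta$ accepts $x$ if and only if $x\ge c_\theta(v)$.

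A *strategy* chooses each price from the current node and the earlier answers. Hence the price that $\theta$ accepts at $v$ depends only on its costs at $v$ and at the ancestors of $v$. The *payment* to $\theta$ is the sum of these prices over **all** nodes of the tree, and $J_\theta:=\sum_vc_\theta(v)$. A strategy is $T$-limited if no type refuses more than $T$ times on any root-to-leaf path. Let $U_T$ be the infimum of the largest payment over such strategies.

**Lemma 1.** Let $\epsilon>0$.

(a) For every instance and route $\pi$, there is a game with positive costs and $J_\theta\le J_\theta(\pi)$ in which every $T$-limited strategy yields a feasible $T$-limited incentive sequence. This sequence pays each type at most $\epsilon$ more than the strategy. For a deterministic MDP, the game is the path traced by $\pi$, with costs $c_\theta(s,\pi(s))$.

(b) For every game, there is a chain with the same types, $V_T\ge U_T$, and $W\le\max_\theta J_\theta+\epsilon$. It is deterministic if the tree is a path.

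All proofs are in the Appendix. By Lemma 1, $\rho(k,T)$ is the supremum of $U_T/\max_\theta J_\theta$ over games with at most $k$ types and nonzero costs. Restricting to paths gives $\rho_{\det}(k,T)$.

## VI. Deterministic Transitions

### A. Limited refusals: an algorithm

Consider a path with nodes $1,\dots,n$. Fix a finite measure $\nu$ with bounded support on cost vectors $c\in\mathbb R^n_{\ge0}$. The basic choice is the counting measure on the types.

The principal maintains the integer $p$, equal to $T+1$ minus the number of refusals so far. It also maintains the set $P$ of cost vectors that would have refused every price refused so far. At node $i$, it names a minimizer $y\ge0$ of the convex function
$$\varphi(y):=y+\Big(\int_P r_y(c)^p\,d\nu(c)\Big)^{1/p},\qquad r_y(c):=(c_i-y)^++\sum_{j>i}c_j.\tag{1}$$
Each refusal thus shrinks the set $P$ and lowers the exponent by one.

**Lemma 2.** Suppose that $\nu\{c:c\ge c_\theta\}>1$ for every type $\theta$. Then rule (1) is $T$-limited and pays at most
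$$\Big(\int(c_1+\dots+c_n)^{T+1}\,d\nu(c)\Big)^{1/(T+1)}.$$
This quantity also bounds $U_T$ when the hypothesis holds with $\ge$ in place of $>$.

The proof uses the optimality condition for (1), which says that lowering the exponent after a refusal does not increase the norm.

**Theorem 1.** Let $\mathcal M$ be deterministic and let $\pi$ be a route. Let $\Theta^\star\subseteq\Theta$ be such that, along $\pi$, the cost vector of every type is at most that of some member of $\Theta^\star$. Then
$$V_T\le\Big(\sum_{\theta\in\Theta^\star}J_\theta(\pi)^{T+1}\Big)^{1/(T+1)}.$$
The bound is approached by incentive sequences that are stationary between refusals.

When $\Theta^\star$ consists of one dominant type, this gives $V_0=L$, in agreement with [1, Theorem 4].

### B. Limited refusals: a matching lower bound

**Theorem 2.** As $k\to\infty$, uniformly in $T\ge0$,
$$(1-o(1))\,k^{1/(T+1)}\le\rho_{\det}(k,T)\le k^{1/(T+1)}.$$

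The lower bound uses paths on which every $T+1$ nodes are costly for a common type. On such a path, the principal can be forced to pay for every node.

### C. Rewards built from few features

The types in the ridesharing example of [1] are combinations of two features, distance and congestion. In such cases the number of types is irrelevant.

**Theorem 3.** If $\mathcal M$ is deterministic and the functions $c_\theta$ span a space of dimension at most $d$, then
$$V_T\le e\Big(1+\frac{d-1}{T+1}\Big)W.$$
The supremum of $V_T/W$ over such instances is at least $\max\{1,d/(T+1)\}$.

## VII. Stochastic Transitions

### A. Bounds

With stochastic transitions, the principal must also prevent its overpayments on different branches from falling on the same type. This changes the order of growth.

**Theorem 4.** For all $k\ge3$ and $T\ge0$,
$$\rho(k,T)\le12\,(kh^T)^{1/(T+1)}.$$
For every fixed $T$, there is $C_T>0$ such that $\rho(k,T)\ge C_T(kh^T)^{1/(T+1)}$ for all large $k$.

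The next bound is better when $T$ is large.

**Theorem 5.** For all $k$ and $T$, we have $\rho(k,T)\le2k^{2/(T+1)}-1$.

Hence $V_T\le(1+\epsilon)W$ on every instance once $T+1\ge2\ln k/\ln(1+\epsilon/2)$. For fixed $\epsilon$, Theorem 2 shows that such a guarantee requires $T\ge(1-o(1))\ln k/\ln(1+\epsilon)$.

The factor $h$ in Theorem 4 arises because incentive sequences are deterministic. Let
$$\overline L:=\max_\mu\min_\pi\sum_\theta\mu_\theta J_\theta(\pi),$$
where $\mu$ ranges over distributions on $\Theta$. This is the bound $L$ for the convex hull of the types, and $L\le\overline L\le W$.

**Theorem 6.** For every $\epsilon>0$, there is a lottery over finitely many feasible $T$-limited incentive sequences whose expected payment to each type is at most $2(2k)^{1/(T+1)}\overline L+\epsilon$.

### B. A planning procedure

All three upper bounds use one procedure, applied to a game from Lemma 1(a).

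For each node $v$, choose a grid $0=y_0<\dots<y_n=\max_\theta c_\theta(v)$ that contains every $c_\theta(v)$. Replace $v$ by a path of $n$ *slices*. Slice $i$ has *width* $y_i-y_{i-1}$ and is *costly* for $\theta$ if $c_\theta(v)\ge y_i$. The slices that are costly for $\theta$ have total width $J_\theta$. The widths can be made as small as we wish.

At slice $i$ the principal has two options. It can *pay*, which means moving to the next slice and adding the width to the eventual price. It can also *probe*, which means naming the price $y_{i-1}$. A probe is refused exactly by the types for which the slice is costly, and play then stays at that slice.

If all slices of $v$ are paid, the principal names $y_n$. If a probe is accepted, the remaining slices of $v$ are not costly for the agent and need no further interaction. In both cases, the accepted price is at most the total width paid at $v$.

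The procedure keeps a global *charge* $X_\theta$ and *credit* $Y_\theta$ for each type, both initially zero.

> **Plan**$(\sigma,P,j)$, for a slice $\sigma$, a nonempty set $P$ of types, and a *level* $j$.
>
> Scan the subtree rooted at $\sigma$, parents before children. At a slice $\sigma'$ of width $g$, let $A$ be the set of types in $P$ that refuse no probe made by this call at a proper ancestor of $\sigma'$. Let $E\subseteq A$ be the types for which $\sigma'$ is costly. If $E=\emptyset$, probe and continue. Otherwise, follow a given rule to do one of the following.
>
> - *Pay:* add $g$ to $X_\theta$ for all $\theta\in A$, and to $Y_\theta$ for all $\theta\in E$.
> - *Probe:* run Plan$(\sigma',E,j+1)$ to completion, then continue the scan.

We run Plan$(\text{root},\Theta,0)$ before the interaction. The principal follows the decisions of this call, and after a refusal it switches to the subcall made at that slice. The strategy is $T$-limited if no call of level $T+1$ is made. It pays $\theta$ at most the final value of $X_\theta$.

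Once a type is passed to a subcall, the parent call ignores it on that subtree. Hence the direct subcalls of a call handle disjoint sets of type–slice pairs, and each pair is charged at most once. In particular, at all times,
$$0\le Y_\theta\le\min\{X_\theta,J_\theta\}.\tag{2}$$

For Theorems 4 and 5, we scale the costs so that $\max_\theta J_\theta=1$ and use weights $w_\theta:=\exp(\eta X_\theta-\lambda Y_\theta)$, where $\eta,\lambda>0$. Paying changes $w(A)$ to
$$e^{\eta g}\big(w(A)-(1-e^{-\lambda g})w(E)\big).$$
Call the slice *safe* if this is at most $w(A)$. At an unsafe slice,
$$w(E)<\frac{1-e^{-\eta g}}{1-e^{-\lambda g}}\,w(P).\tag{3}$$

## VIII. Conclusions and Future Directions

We quantified what a principal gains by risking refusals. With deterministic transitions, $T$ refusals reduce the overpayment factor from $k$ to its $(T+1)$-th root, and asymptotically no further. With stochastic transitions and fixed $T$, a principal that cannot randomize loses an additional factor of order $(\ln k/\ln\ln k)^{T/(T+1)}$.

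Two questions remain. The constant in the lower bound of Theorem 4 depends on $T$, so the exact order of $\rho(k,T)$ is open when $T\to\infty$ and $T=o(\ln k)$. Also, the planning procedure works on the unfolded tree, which can be very large. We do not know whether its guarantees can be achieved in time polynomial in the size of the MDP.

## Appendix

**Proof of Lemma 1:** (a) The nodes are the state sequences in $S_r$, of length at most $H$, that have positive probability under $\pi$. For a node $v$ with last state $s$ and probability $\Pr(v)$, put $c_\theta(v):=\Pr(v)\,c_\theta(s,\pi(s))$.

Implement a price $x$ at $v$ by offering $x/\Pr(v)+\xi$ for $\pi(s)$ and nothing for the other actions. Only finitely many prices occur in the plays of the types. For small $\xi>0$, the unique best action is therefore $\pi(s)$ if $x\ge c_\theta(v)$, and $a_0$ otherwise. After $H$ moves, offer $2\max_\theta c_\theta(s,\pi(s))$ for $\pi(s)$, which every type accepts. Offer nothing outside $S_r$.

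The agent follows $\pi$ with at most $T$ refusals. The cost beyond depth $H$ tends to zero as $H\to\infty$, since every $J_\theta(\pi)$ is finite. The remaining extra cost is at most $H\xi$. Choose $H$ large and then $\xi$ small. In a deterministic MDP, $\pi$ traces a finite path without repeated states, and we let $H$ be its length.

(b) Use the nodes as states and add a target state. The move from an inner node leads to a uniformly random child, and the move from a leaf leads to the target. Give the move at $v$ the cost $(c_\theta(v)+\xi)/\Pr(v)$. For small $\xi>0$, we have $W\le\max_\theta J_\theta+\epsilon$.

Given a $T$-limited incentive sequence, let the agent break ties toward moving. Read an offer $\delta$ at $v$ as the price
$$x=\Pr(v)\big(\delta(\text{move})-\delta(a_0)\big)-\xi.$$
The agent moves exactly when $x\ge c_\theta(v)$, and this contributes at least $x$ to its expected payment. Negative prices are refused by all types and can be skipped. We obtain a $T$-limited strategy whose payments are no larger. $\Box$

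**Proof of Lemma 2:** A minimizer exists because $\varphi$ is continuous and $\varphi(y)\ge y$. Let $\Phi$ be the amount paid so far plus $\min\varphi$, where the second term is zero after the last node. Initially $\Phi\le\varphi(0)$, which is the claimed bound. We show that $\Phi$ never increases. Let $y$ be the price named, and put $N:=\varphi(y)-y$.

Suppose that $y$ is accepted. The amount paid grows by $y$. The function (1) at the next node has value at most $N$ at zero, because $\sum_{j>i}c_j\le r_y(c)$. Hence $\Phi$ does not increase.

Suppose that the true type $\theta$ refuses $y$. Then $P$ is replaced by $E:=\{c\in P:c_i>y\}$. This set contains every $c\ge c_\theta$, so $\nu(E)>1$. Since $r_y>0$ on $E$, we also have $N>0$. The right derivative of $\varphi$ at a minimizer is nonnegative, which by dominated convergence means
$$1-N^{1-p}\int_Er_y^{\,p-1}\,d\nu\ge0.$$
For $p=1$, this contradicts $\nu(E)>1$. Hence at most $T$ refusals occur. For $p\ge2$, it gives
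$$\Big(\int_Er_y^{\,p-1}\,d\nu\Big)^{1/(p-1)}\le N.$$
The new function (1) is therefore at most $y+N$ at $y$, and again $\Phi$ does not increase.

For the last assertion, apply the result to $(1+\xi)\nu$ and let $\xi\to0$. $\Box$

**Proof of Theorem 1:** Place a unit mass at the cost vector of each member of $\Theta^\star$, and apply Lemmas 2 and 1(a). The pair $(P,p)$ changes only at refusals, and the route repeats no state. Between refusals, the offers are therefore a function of the current state. $\Box$

The lower bounds in Theorems 2 and 3 use the following observation.

**Lemma 3.** Consider a path of $n$ nodes whose types are indicator vectors of node sets. If every set of at most $T+1$ nodes is contained in a type, then $U_T\ge n$.

**Proof:** Fix a $T$-limited strategy. Refuse every price below $1$ and accept every other price, stopping if a $(T+1)$-th refusal occurs. Some type contains all the nodes at which we refused, and this type gives the same answers. Hence no $(T+1)$-th refusal occurs, and this type is paid at least $1$ at every node. $\Box$

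**Proof of Theorem 2:** The upper bound follows from Theorem 1 with a route that attains $W$. Put $p:=T+1$. We give two constructions for Lemma 3.

*Case $p\le\sqrt{\ln k}$.* Let $q$ be the largest prime with $q+1\le k^{1/p}$. Since $k^{1/p}\ge e^{\sqrt{\ln k}}$, the prime number theorem gives $q=(1-o(1))k^{1/p}$, uniformly in $p$. Take the points of $\mathbb F_q^p$ as nodes and the affine hyperplanes as types. There are $q+\dots+q^p\le(q+1)^p\le k$ hyperplanes, and any $p$ points lie in one. Each hyperplane contains a $1/q$ fraction of the points, so $\rho_{\det}(k,T)\ge q$.

*Case $p>\sqrt{\ln k}$.* Put $\alpha:=\big(k/(9p\ln k)\big)^{1/p}$. We claim that
$$\rho_{\det}(k,T)\ge\alpha-p^{-2}.$$
This suffices, because $(9p\ln k)^{1/p}\le(9p^3)^{1/p}\to1$ and $p^{-2}\to0$ uniformly in this range.

Since $\rho_{\det}\ge1$, we may assume that $\alpha\ge1$. Then $p,\alpha\le k$. Let $m:=p^2$ and $n:=\lfloor\alpha m\rfloor\le k^3$. Draw $k$ independent uniform $m$-subsets of $n$ nodes. Each contains a given $p$-set with probability at least
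$$\Big(\frac{m-p+1}{n}\Big)^p\ge\Big(\frac p{p+1}\Big)^p\alpha^{-p}\ge\frac{\alpha^{-p}}e.$$
The $p$-set is thus uncovered with probability at most $\exp(-9p\ln k/e)<k^{-3p}$. There are at most $k^{3p}$ such sets, so some outcome covers them all. Lemma 3 gives the ratio $n/m\ge\alpha-p^{-2}$. $\Box$

**Proof of Theorem 3:** Put $p:=T+1$ and fix a route that attains $W$. Let the cost vectors along it span a space of dimension $D+1\le d$. If $D=0$, one vector dominates the others and Theorem 1 applies.

Otherwise, let $K_t$ be the set of nonnegative vectors in this space with coordinate sum $t$. Then $K_t=tK_1$ is a polytope of dimension $D$. Take $t:=(1+D/p)W$. The set $c_\theta+K_{t-J_\theta}$ lies in $K_t$ and consists of vectors that dominate $c_\theta$. Its share of the volume of $K_t$ is
$$(1-J_\theta/t)^D\ge(1+p/D)^{-D}\ge e^{-p}.$$
Lemma 2, applied to the uniform measure of total mass $e^p$ on $K_t$, gives $U_T\le et$.

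For the lower bound, we may assume that $p\le d$. Apply Lemma 3 to a path of $d$ nodes whose types are all the $p$-subsets. The chain from Lemma 1(b) has only $d$ moves, so its cost functions span a space of dimension at most $d$. $\Box$

**Proof of Theorem 4, upper bound:** Set
$$m:=(k/h)^{1/(T+1)},\qquad N_j:=m^{T+1-j},\qquad b:=mh=k/N_1,$$
$$u:=\tfrac12\ln\ln k,\qquad\eta:=u/m,\qquad\lambda:=2\ln k.$$
Use widths $g\le1/\lambda$. Then $1-e^{-\lambda g}\ge\lambda g/2$, so the fraction in (3) is at most $\eta/\ln k$.

Let $Z_\theta$ be the part of $X_\theta$ charged at levels $j\ge1$. In this proof the weights are $w_\theta:=\exp(\eta Z_\theta-\lambda Y_\theta)$, so (3) applies at those levels. A call of level $j$ pays in the following cases and probes otherwise:

- the slice is *crowded*, meaning $|E|\ge N_{j+1}$;
- $j\ge1$ and the slice is safe;
- $j=0$ and the slice is *heavy*, meaning $w(E)\ge w(\Theta)/b$.

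A call of level $j\ge1$ has $1\le|P|<N_j$. Since $N_{T+1}=1$, the strategy is $T$-limited.

*Levels $j\ge1$.* For such a call, let $C$ be the total cost of its types on its subtree. Put $z:=C/N_j$, so that $z\le|P|/N_j<1$. We claim that the call multiplies $w(P)$ by at most
$$e^{2uz}\le1+z\ln k.\tag{4}$$
The inequality in (4) follows from convexity and $e^{2u}=\ln k$.

We prove the claim by downward induction on $j$, noting that level $T$ has no subcalls. Crowded slices have total width at most $C/N_{j+1}=mz$, so paying them contributes a factor of at most $e^{\eta mz}=e^{uz}$. Paying a safe slice does not increase $w(P)$. A subcall with parameter $z'$ starts with $w(E)\le\eta\,w(P)/\ln k$, by (3). It changes only the weights in $E$, so by induction it multiplies $w(P)$ by at most $1+\eta z'$. The subcalls handle disjoint type–slice pairs, so $\sum z'\le C/N_{j+1}=mz$. Together they contribute at most $e^{uz}$, which proves the claim.

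*Level $0$.* By (4), a subcall multiplies $w(\Theta)$ by at most $1+z'\ln k/b$. Since $\sum z'\le k/N_1=b$, all subcalls together contribute a factor of at most $k$. Payments at level $0$ increase no weight. Paying a heavy slice multiplies $w(\Theta)$ by at most
$$1-\frac{1-e^{-\lambda g}}b\le e^{-\lambda g/(2b)}=k^{-g/b}.$$
Let $G$ be the total width of the heavy slices. The initial total weight is $k$, so the final one is at most $k^{2-G/b}$. By (2), every weight is at least $e^{-\lambda}=k^{-2}$. Hence $k^{-1}\le k^{2-G/b}$, which gives $G\le3b$. Crowded slices at level $0$ have total width at most $k/N_1=b$.

Finally, $\exp(\eta Z_\theta-\lambda)\le w(\Theta)\le k^2$, so $Z_\theta\le4\ln k/\eta=8b$. Therefore
$$X_\theta\le3b+b+8b=12\,(kh^T)^{1/(T+1)}.\qquad\Box$$

**Proof of Theorem 4, lower bound:** Theorem 2 covers $T=0$, so let $T\ge1$. Take positive integers $\ell$ and $m$ with
$$m\ge\zeta^{-(\ell+1)},\qquad\text{where }\zeta:=(2T\ell+2)^{-T}.\tag{5}$$

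*The tree.* A *block* is a path of $\ell$ nodes. The root is a single node of cost zero, to which we attach $2\ell m$ blocks of depth $1$. Every block of depth at most $T$ has $m$ child blocks attached to its last node. A *branch* is a block of depth $1$ together with its descendants. Divide the branches into $m$ groups of size $2\ell$.

*The types.* Each type is the indicator vector of a set of nodes. For every block of depth $T+1$, there is a *basic* type consisting of that block and its $T$ ancestor blocks. There are $2\ell m^{T+1}$ basic types.

A *trace* in a branch is a set of at most $T$ nodes from the blocks on a path from depth $1$ to depth $T$. To draw a random trace, choose one of the $m^{T-1}$ such paths uniformly. Then choose uniformly among the sets of at most $T$ of its $T\ell$ nodes. There are at most $(T\ell+1)^T$ such sets, so the number $n$ of traces in a branch satisfies $n+2\le m^{T-1}/\zeta$.

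For each group, draw $\ell m^T$ independent *composite* types. Each is a union of independent random traces, one from every branch of the group. We need the following property.

> $(\ast)$ Choose any $\ell$ branches of the group and, in each, any family of traces of probability at least $\zeta$. Then some composite type has its trace in the chosen family in all $\ell$ branches.

There are at most $2^{2\ell}2^{\ell n}=2^{\ell(n+2)}$ choices. By (5), each fails with probability at most
$$\exp(-\ell m^T\zeta^\ell)\le\exp(-\ell m^{T-1}/\zeta)\le e^{-\ell(n+2)}.$$
We can therefore fix composite types satisfying $(\ast)$ in every group. The game has at most $3\ell m^{T+1}$ types, and $J_\theta\le2T\ell$ for each of them.

*The payment.* Fix a $T$-limited strategy. All basic types containing a block $\beta$ give the same answers from the root to the end of $\beta$. Call this the *reference play* of $\beta$, and call $\beta$ *probed* if this play has a refusal inside $\beta$. If $\beta$ is not probed, every price named in it during that play is at least $1$. Any type that agrees with the reference play up to the start of $\beta$ is then paid at least $\ell$ in $\beta$.

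If at least $\ell m$ blocks of depth $1$ are not probed, every type is paid at least $\ell^2m$. Otherwise, some group has $\ell$ branches whose first block is probed. Consider one of these branches.

Call a block $\beta$ of depth at most $T$ *stuck* if at least half of its children are not probed. Let $\tau(\beta)$ be the set of nodes at which the reference play of $\beta$ has a refusal. This is a trace, because the strategy is $T$-limited. A type whose restriction to the branch is $\tau(\beta)$ reproduces that play, since within the branch the play has prices below $1$ only at nodes of $\tau(\beta)$. If $\beta$ is stuck, such a type is paid at least $\ell m/2$ in the children of $\beta$.

Now follow a uniformly random path of blocks from depth $1$ to depth $T$. The first block is probed. From a block that is not stuck, the next block is probed with probability greater than $1/2$. If all $T$ blocks are probed, no refusal remains, so the last one is stuck. The path thus contains a stuck block $\beta$ with probability at least $2^{-(T-1)}$. Given such a path, the random trace equals $\tau(\beta)$ with probability at least $(T\ell+1)^{-T}$. Hence the family $\{\tau(\beta):\beta\text{ stuck}\}$ has probability at least $\zeta$.

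By $(\ast)$, one composite type is paid at least $\ell m/2$ in each of $\ell$ branches. In both cases, $U_T\ge\ell^2m/2$, so
$$\frac{U_T}{\max_\theta J_\theta}\ge\frac{\ell m}{4T}.$$

*The parameters.* For large $k$, take
$$\ell:=\Big\lfloor\frac h{2T(T+1)}\Big\rfloor,\qquad m:=\Big\lfloor\Big(\frac k{3\ell}\Big)^{1/(T+1)}\Big\rfloor.$$
There are at most $k$ types. Condition (5) holds because
$$T(\ell+1)\ln(2T\ell+2)\le(1+o(1))\frac{\ln k}{2(T+1)},\qquad\ln m=(1-o(1))\frac{\ln k}{T+1}.$$
Finally, $\ell m/(4T)$ is at least $(kh^T)^{1/(T+1)}$ times a positive constant that depends only on $T$. $\Box$

**Proof of Theorem 5:** The case $k=1$ is immediate. Let $k\ge2$ and $b>k^{2/(T+1)}$. Put $\eta:=\ln k/(b-1)$ and $\lambda:=b\eta$, so that $\lambda-\eta=\ln k$. As $g\to0$, the fraction in (3) tends to $1/b$. Choose the widths so small that it is at most a constant $\kappa$ with $\kappa^{T+1}<k^{-2}$.

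Pay exactly at the safe slices. Then $w(P)$ never increases during a call or its subcalls. By (3) and induction, a call of level $j$ always has $w(P)\le\kappa^jk$. By (2), every weight is at least $e^{-(\lambda-\eta)}=1/k$. Since $\kappa^{T+1}k<1/k$, no call of level $T+1$ is made.

At the end, $w_\theta\le k$ and $Y_\theta\le1$. Hence $X_\theta\le(\lambda+\ln k)/\eta=2b-1$. Let $b$ decrease to $k^{2/(T+1)}$. $\Box$

**Proof of Theorem 6:** For each route, fix a game from Lemma 1(a) and a division into slices. In total there are finitely many plans with levels at most $T$. Put $b:=(2k)^{1/(T+1)}$. By the minimax theorem, it suffices to find, for each distribution $\mu$ on $\Theta$, one such plan with $\sum_\theta\mu_\theta X_\theta\le2b\overline L$.

Use the constant weights $w_\theta:=1+k\mu_\theta$, whose sum is $2k$. By the definition of $\overline L$, some route has $\sum_\theta w_\theta J_\theta(\pi)\le2k\overline L$. In its game, let a call of level $j$ probe exactly when $w(E)<b^{T-j}$. All weights are at least $1$, so no call of level $T+1$ is made.

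A call of level $j$ has $w(P)\le b^{T+1-j}$. Hence $w(A)\le b\,w(E)$ whenever it pays. Summing over all payments and using (2),
$$k\sum_\theta\mu_\theta X_\theta\le\sum_\theta w_\theta X_\theta\le b\sum_\theta w_\theta Y_\theta\le2kb\overline L.$$
Lemma 1(a) converts the resulting lottery over plans into a lottery over incentive sequences. $\Box$
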